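# THE PRICE OF REPLAY IN SEMI-BANDITS: STABILITY, PHASES, AND RANDOM RETIREMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A semi-bandit learner is *stable* if erasing one response barely changes the law of its actions. It is *replayable* if the erased law can be sampled exactly from the feedback it kept. Recent learners obtain both properties at the regret rate of stability alone. Is replay always free once stability has been paid for? We show that it is not, and determine its worst-case price. Every stable learner with $P$ phases can be made replayable with the same category-wise stability budget. At horizon $T$, its regret grows by a factor $O(P/\log P+\log^2T)$. The construction retires independent copies at random, so that losing a copy to erasure looks like an ordinary retirement. A matching lower bound holds for a single erasure. On a semi-bandit of polynomial size, either property alone permits regret $\widetilde O(T^{8/9})$, while the two together force linear regret. For single-arm actions with binary rewards, replay costs only a constant factor, however adaptive the learner is.

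## 1 INTRODUCTION

An online shop tests offers and records how visitors respond. It makes two promises about erasure. No single response will have much influence on what the shop displays. If a response is withdrawn, the shop will rebuild its run exactly, without contacting any visitor again. Suppose it already has a learner that keeps the first promise. What must it pay to keep the second?

Anonymous (2027) formalized these promises as category-wise stability and ordinary-log exact replay. Their regret lower bounds use stability alone. Their upper bounds add replay through mechanisms fitted to each learner, and the rates agree. This agreement could reflect a general principle, or it could be special to the problems they solve.

**When is replay cheap?** We measure adaptivity by the number $P$ of *phases*, intervals whose actions are fixed before any of their feedback arrives. We give one conversion for all action families and all protected categories. It uses the stable learner as a black box. With $O(\log T)$ phases it loses only a logarithmic factor, which explains why replay leaves the rates of doubling schedules unchanged.

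**Can replay change the minimax rate?** It can. In our hard problem, a learner must find a rarely clicked candidate and then complete a long search specific to that candidate. Stability allows it to choose after $O(\log P)$ clicks per candidate. Stability and replay together require order $P$ clicks. The resulting factor $P/\log P$ matches the conversion (Theorem 1).

**Why do slates matter?** An erased response to a wide slate has many possible values. Each may rule out only a small share of the learner's choices, while together they rule out all of them. An erased bit has just two values. Theorem 2 uses this to make replay cheap for every stable learner that serves one arm at a time.

## 2 RELATED WORK

**Stability and sequential unlearning.** Ullah et al. (2021) obtain exact unlearning from total-variation stability and maximal coupling. Nguyen-Tang and Arora (2026) extend this approach to reinforcement learning, with an environment oracle available during reconstruction. Our closest predecessor is Anonymous (2027), whose definitions we use. Their completion envelope removes the oracle for product and matroid learners. Their Proposition A.2 gives one stable learner whose prescribed erased law cannot be replayed, and makes no minimax claim. Our lower bound ranges over all learners and all rules for missing feedback. To our knowledge, it is the first minimax separation between stability and stability with replay for one erasure.

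**What must be retained.** Lu et al. (2025) unlearn selective samplers whose query sets are monotone under deletion. Cherapanamjeri et al. (2025), Radić et al. (2026), and Jayraj et al. (2026) study how much of a supplied dataset must be stored. Kaplan et al. (2026) show that consistency under deletion can increase the error of private algorithms. In our setting storage is unlimited, and the missing information was never observed.

**Borrowed tools.** Independent copies confine a deletion in sharded training (Bourtoule et al., 2021). Letting a retired copy imitate a healthy one comes from Anonymous (2027, Lemma A.5). Our addition is a retirement schedule that absorbs an erasure without changing its law. Phases are the fixed batches of Perchet et al. (2016). The lower bound uses combination locks (Kakade, 2003) and a chain of neighboring tables, as in packing arguments for privacy (Hardt and Talwar, 2010).

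## 3 SETTING AND GUARANTEES

**Tables and transcripts.** There are $m$ arms, a finite family of subsets called *slates*, and a known horizon $T\ge3$. A table $X$ has rows $X_1,\dots,X_T\in[0,1]^m$. In round $t$, the learner serves a slate $S_t$ and may record the coordinates of $X_t$ in $S_t$. Its choice depends on earlier feedback and a private random tape. The transcript $A(X)$ is the sequence of served slates.

The table $X^{(-t)}$ has a missing marker in row $t$. The learner specifies its response to the marker, which defines the *erased execution* $A(X^{(-t)})$. The run on $X$ is the *factual execution*.

**Stability.** Fix a labeling $\phi$ of slates and put $V_t=\phi(S_t)$. A learner is *$\rho$-stable* if

$$d_{\rm TV}\big(\mathcal L(A(X)\mid V_t=v),\ \mathcal L(A(X^{(-t)})\mid V_t=v)\big)\le\rho \tag{1}$$

for every table, row, and label of positive probability. A constant labeling gives *calendar stability*. Stability for any labeling implies calendar stability.

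**Replay.** The retained log $\mathrm{Log}_t$ holds the tape and the factual records, with the rewards of row $t$ removed. A learner is *replayable* if there are randomized maps $\Phi_t$, independent of the table, such that

$$\mathcal L(\Phi_t(\mathrm{Log}_t))=\mathcal L(A(X^{(-t)}))\qquad\text{for all }X,t. \tag{2}$$

This is ordinary-log exactness (Anonymous, 2027, Definition A.3). Replay is *pathwise* if it reproduces the erased transcript on the same tape.

**Phases and regret.** A *$P$-phase learner* fixes a partition of $[T]$ into at most $P$ intervals. Its factual actions depend only on its tape and on feedback from earlier intervals.

For regret, rows are i.i.d. with law $\nu$. The gap $\Delta(S)$ is the best expected slate reward minus that of $S$, and $\Delta_{\max}$ is the largest gap. Write $R_T(A,\nu)=\mathbb E\sum_t\Delta(S_t)$ for factual regret. Write $\overline R_T(A,\nu)$ for the largest expected regret among the factual execution and the $T$ erased executions. Logarithms are natural.

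## 4 THE COST OF REPLAY

**Theorem 1 (Price of replay).**

*(a) For every slate family and labeling, each $\rho$-stable $P$-phase learner $A$ can be converted into a $\rho$-stable replayable learner $A'$ such that, for every $\nu$,*

$$\overline R_T(A',\nu)\le O\!\left(\min\left\{P+\log T,\ \frac{P}{\log(2P)}+\log^2T\right\}\right)R_T(A,\nu)+\Delta_{\max}. \tag{3}$$

*(b) Let $P$ be sufficiently large and $\rho=P^{-2}$. There are a semi-bandit with $\mathrm{poly}(P)$ arms, a horizon $T=\Theta(P^9/\log P)$, and a class $\mathcal C$ of binary reward laws, with all nonzero gaps in $[1,2]$, for which the following hold.*

- *Some calendar $\rho$-stable $P$-phase learner has regret $O(P^8)$ throughout $\mathcal C$.*
- *Every calendar $\rho$-stable replayable learner, with any number of phases, has regret at least $T/2$ on some law in $\mathcal C$.*

The ratio in (b) is $\Omega(P/\log P)$. There $\log T=O(\log P)$, so it matches (3) up to a constant. The lower bound concerns factual regret only. It persists even if replay is also given the erased rewards of the served slate.

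Replay without stability is cheap on the same class. Run two copies on alternate rounds, and let the copy that meets the marker imitate the other. Regret remains $O(P^8)$. The cost therefore arises only when both requirements are imposed.

**Why this factor appears.** Once a row is erased, it could have contained a click on any chosen candidate. The erased law is the same in every case. Replay can extend a search by only one step beyond the factual log. Hence, up to small errors, reaching depth $h$ with $c$ clicks is no more likely than reaching depth $h-1$ with $c+1$ clicks.

Stability lets us repeat this comparison, paying its error once for all candidates together. After order $P$ repetitions, a rarely clicked candidate has become an ordinary one. The learner cannot afford deep searches on many ordinary candidates, so it seldom finishes a rare one.

The hard problem uses a wide slate. The next result shows that single arms admit no such separation. Let $\nu^\circ$ be the law obtained by independently rounding each reward to a bit with the same mean. For binary rewards, $\nu^\circ=\nu$.

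**Theorem 2 (Single-arm actions).** *Suppose every slate is one arm. For every labeling and every $\rho$-stable learner $A$, with no restriction on phases, there is a $\rho$-stable replayable learner $A'$ with $\overline R_T(A',\nu)\le6R_T(A,\nu^\circ)$ for every $\nu$.*

**Products with arbitrary gaps.** Theorem 1 also lets one design for stability and obtain replay afterward. Consider $d$ positions, each with $L$ disjoint candidate blocks of $w$ arms. A slate picks one block per position, so it has $K=dw$ arms and $m=KL$. Let $\Delta$ be the smallest positive gap between a position's best block-average mean and another at that position.

**Corollary 1.** *For $0<\rho\le1$, one replayable learner is $\rho$-stable for every labeling and satisfies*

$$\overline R_T=\widetilde O\big(\min\{\sqrt{KmT},\,m/\Delta\}+m\sqrt d/\rho\big)$$

*for all mean vectors, without knowing $\Delta$.*

For heterogeneous product gaps, Anonymous (2027, Equation C.28) obtain calendar stability with a bound containing $Kd/\rho$. At fixed $L$, Corollary 1 improves this term by $\sqrt d$ and protects every slate. Their sharper $m/\rho$ term requires comparable gaps.

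## 5 EXACT REPLAY WITH RANDOM RETIREMENT

**One phase for free.** A copy of $A$ that has finished phase $p$ already determines its actions in phase $p+1$. Replay can display those actions even if the factual run retired the copy and never served them.

**Making room for an erasure.** We retire a uniformly random copy after every phase. When an erasure damages a copy, replay inserts that copy into the retirement sequence and postpones each later retirement by one phase. A spare row makes the inserted index uniform and independent of everything else. The edited sequence then has its original law.

**Algorithm 1. Retirement learning and replay**

*Inputs:* a $P$-phase learner $A$ and an integer $N\ge2$.

1. Start $N$ copies of $A$ with independent tapes. Draw $J_1,\dots,J_P$ independently and uniformly from $[N]$. Copy $\ell$ is *active* in phase $p$ if $\ell\notin\{J_1,\dots,J_{p-1}\}$.
2. Simulate round $u$ of $A$ on the $u$th block of $2N$ rows. Draw a uniform bijection $\sigma_u$ from this block to $[N]\times\{\text{primary},\text{spare}\}$. Each copy thus owns two rows. Stop serving at time $T$.
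3. An active copy serves its round-$u$ action on both rows and records both responses. It uses the primary response, or the spare if the primary is missing.
4. Rows of a retired copy serve the action of the lowest-numbered active copy. If none remains, they serve a fixed slate.

*Replay of row $t$, in block $u$ and phase $p$:*

5. If $t$ is spare, keep $\sigma_u$ and draw $J$ uniformly from $[N]$. If $t$ is primary, let $J$ be its owner, and exchange the label of $t$ with that of a uniformly chosen spare row in the block. Call the resulting bijection $\sigma_u'$.
6. Output the transcript generated with $\sigma_u'$ and the retirement sequence

$$(J_1,\dots,J_{p-1},\,J,\,J_p,\dots,J_{P-1}). \tag{4}$$

**How many copies suffice?** Retiring every copy is a coupon-collector event, which takes about $N\log N$ phases. This is the source of $P/\log P$ in the upper bound.

**Theorem 3 (Retirement learner).** *Algorithm 1 is replayable. If $A$ is $\rho$-stable, so is Algorithm 1, for the same labeling. For every $\nu$,*

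$$\overline R_T\le 2N\,R_T(A,\nu)+T\Delta_{\max}\exp\big(-Ne^{-2P/N}\big). \tag{5}$$

Step 5 can exchange two displayed slates, so this replay is exact in law. A variant reproduces the erased run on the saved tape, at a further logarithmic cost.

**Proposition 1 (Pathwise replay).** *Each $\rho$-stable $P$-phase learner $A$ can be converted into a $\rho$-stable learner with pathwise replay and*

$$\overline R_T\le(P+1)\lceil e\log T\rceil R_T(A,\nu)+\Delta_{\max}.$$

## 6 CONCLUSION

Replay is nearly free for stable learners with few phases, and costs a constant factor for single-arm actions with binary rewards. With wide slates and many phases, its worst-case price is $\Theta(P/\log P)$. Our lower bound uses a structured reward class and the budget $\rho=P^{-2}$. We have not determined the exact price for larger budgets or intermediate slate widths.

## REFERENCES

Anonymous. The geometry of unlearning in semi-bandits: Categories, regret, and exact replay. Under review at ICLR, 2027.

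L. Bourtoule et al. Machine unlearning. In *IEEE Symposium on Security and Privacy*, 2021.

Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, and A. Shetty. The space complexity of learning-unlearning algorithms. In *COLT*, 2025.

D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2), 1998.

M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

P. Jayraj et al. Exact unlearning after data curation. arXiv:2610.33426, 2026.

S. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.

H. Kaplan, R. Kohen, Y. Mansour, K. Nissim, and U. Stemmer. Machine unlearning as private retroactive algorithms. arXiv:2609.05329, 2026.

L. Lu, A. Sekhari, and K. Sridharan. System-aware unlearning algorithms: Use lesser, forget faster. In *ICML*, 2025.

T. Nguyen-Tang and R. Arora. Exact unlearning in reinforcement learning. In *ICML*, 2026.

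L. Radić, V. Singhal, and A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on optimal private stopping rule. In *ICML*, 2019.

E. Ullah, T. Mai, A. Rao, R. Rossi, and R. Arora. Machine unlearning via algorithmic stability. In *COLT*, 2021.

## PROOF GUIDE

| Result | Proof route |
|---|---|
| Theorems 1(a) and 3, Proposition 1 | Appendix A |
| Theorem 1(b) | Stable learner: Lemma B.1. Access limits: Lemmas B.2 and B.3. Trading depth for clicks: Lemma B.4. Assembly: Appendix B.4. |
| Theorem 2 | Appendix C |
| Corollary 1 | Appendix D |

## A RETIREMENT LEARNERS

Each copy runs $A$ with its original horizon $T$, and only a prefix of that run is used. Since gaps are nonnegative, a fixed prefix has expected regret at most $R_T(A,\nu)$. When applying (1), we pad a copy's table with zero rows.

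**Lemma A.1 (Replacement and conditioning).**

*(i) If $A$ is $\rho$-stable and two tables differ only in row $u$, their transcript laws given $V_u=v$ are within $2\rho$.*

*(ii) Let $\omega$ be a function of a learner's tape. The left side of (1) is at most the average, over $\omega$ given $V_t=v$, of the same distance conditioned also on $\omega$.*

*Proof.* For (i), erasing row $u$ gives the same table in both cases. Apply (1) twice. For (ii), $S_t$ is chosen before row $t$ is read, so $(\omega,V_t)$ has the same law in both executions. Use convexity of total variation. □

### A.1 Proof of Theorems 3 and 1(a)

*The erased law.* Using the spare in place of a missing primary amounts to exchanging the owner's two labels. The erased transcript therefore has the law of the factual rule with $\sigma_u$ uniform on

$$\Sigma=\{\text{bijections under which }t\text{ is spare}\},$$

and with all other draws unchanged in law.

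*Exactness.* We claim that $(\sigma_u',J)$ is uniform on $\Sigma\times[N]$. This is immediate conditional on $t$ being spare.

Suppose instead that $t$ is primary, and let $t'$ be the chosen spare row. The map $(\sigma_u,t')\mapsto(\sigma_u',J)$ is a bijection onto $\Sigma\times[N]$. Its inverse takes $t'$ to be the primary row of $J$ under $\sigma_u'$ and undoes the exchange. The claim holds in this case too.

The pair $(\sigma'_u,J)$ is independent of the copies' tapes, the other blocks, and $J_1,\dots,J_P$. Thus (4) is i.i.d. uniform and independent of $\sigma_u'$ and the remaining draws. Step 6 has the erased law.

*Access.* The copies' actions in phases up to $p$ depend on phases before $p$, which are unchanged. Consider a copy $\ell$ that is active under (4) in a phase $p'>p$. Then

$$\ell\ne J\qquad\text{and}\qquad\ell\notin\{J_1,\dots,J_{p'-2}\}.$$

The second condition says that $\ell$ was factually active through phase $p'-1$. The first says that its primary rows are unchanged and exclude $t$. By induction on phases, it has its factual actions and feedback through phase $p'-1$. That feedback is in the log and determines its actions in phase $p'$. Step 6 can therefore be computed from $\mathrm{Log}_t$.

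*Stability.* Let $\omega$ contain every draw except the tape of the owner of row $t$. The two executions agree unless the owner is active and $t$ is primary. In that case, the owner runs $A$ on two complete tables that differ only in row $u$. The public transcript is the same function of its actions in both executions, and $S_t$ is its $u$th action. Lemma A.1(i) bounds the conditional distance by $2\rho$.

Whether $t$ is primary is a fair bit independent of $V_t$. Lemma A.1(ii) now gives $\rho$.

*Regret.* Condition on the bijections and the retirement sequence. In either execution, each copy reads i.i.d. rows with law $\nu$. While some copy is active, each row of block $u$ serves the round-$u$ action of a fixed copy. These rows cost at most $2NR_T(A,\nu)$ in total.

Occupancy counts of independently thrown balls are negatively associated (Dubhashi and Ranjan, 1998). In particular, the probability that all bins are occupied is at most the product of their separate probabilities. Hence

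$$\Pr(\text{all copies retire})\le\big(1-(1-1/N)^P\big)^N\le\exp(-Ne^{-2P/N}).$$

This proves (5).

For (3), take the least $N\ge2$ with $Ne^{-2P/N}\ge\log T$. The inequality holds when $N\ge\max\{2P,e\log T\}$. It also holds when $N\log N\ge4P$ and $N\ge\log^2T$, since then $Ne^{-2P/N}\ge\sqrt N$. □

### A.2 Proof of Proposition 1

Use $N=\lceil e\log T\rceil$ copies. In each block, give every copy $P+1$ fixed rows, all serving its current action. It uses one private, uniformly chosen primary row. Each copy has its own independent $\mathrm{Bernoulli}(1/(P+1))$ bits, one per phase. It retires at the end of the first phase whose bit is one. Retired copies follow Step 4.

Define the erased execution as follows. The owner of row $t$ inserts $b=\mathbf 1\{t\text{ is primary}\}$ as its bit for the current phase, and delays its remaining bits by one phase. If $b=1$, it retires before using the missing feedback. If $b=0$, it outlives its factual run by at most one phase. In both cases its actions are determined by the tape and retained feedback. Other copies are unchanged, so replay is pathwise.

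Given $b=0$, the primary is uniform among the other $P$ rows. Given $b=1$, its feedback affects no action, so we may redraw it from those rows. Thus the erased law is that of the factual rule with this primary conditioned to differ from $t$.

The factual law mixes this law with the law in which $t$ is primary, giving the latter weight $1/(P+1)$. The choice is independent of $V_t$. Lemma A.1 bounds the conditional distance by $2\rho/(P+1)\le\rho$.

Each copy survives independently with probability at least $(1-1/(P+1))^P\ge1/e$. All retire with probability at most $e^{-N/e}\le1/T$. The regret calculation of Appendix A.1 completes the proof. □

## B A MATCHING LOWER BOUND

### B.1 A survey followed by a lock

Put

$$n=\lfloor P/2\rfloor-1,\qquad K=n^4,\qquad L=n^7,\qquad T=\lceil n^9/\log n\rceil.$$

Throughout, $n$ is sufficiently large. In particular, $1/(9n^2)\le\rho\le1/n^2$.

There are $K$ candidates. Candidate $j$ has a rate $\theta_j\in[0,3n]$ and a lock with digits $s_{j,1},\dots,s_{j,2n}\in[L]$. Set $s_{j,0}=1$. Call $j$ *quiet* if $\theta_j\le n/2$. There are two kinds of slates.

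- The *survey* contains one arm per candidate. These arms have independent Bernoulli rewards, called clicks, with means $1-e^{-\theta_j/T}$.
- A *key* $(j,h,a,a')\in[K]\times[2n]\times[L]^2$ has depth $h$ and two arms of its own. It is *correct* if $(a,a')=(s_{j,h-1},s_{j,h})$. Its signal arm pays one exactly when it is correct. Its prize arm pays one exactly when it is correct, $h=2n$, and $j$ is quiet.

The class $\mathcal C$ consists of the instances in which at least $K/(8n)$ candidates have $\theta_j\le n/8$. The optimal reward is two. The survey has mean at most $3nK/T=o(1)$, so every nonzero gap lies in $[1,2]$.

**Lemma B.1 (Stable learner).** *A calendar $\rho$-stable learner with $2n+2\le P$ phases has regret $O(n^8)$ on $\mathcal C$.*

*Proof.* The learner treats a missing row as zero and any positive reward as one.

It first draws a private uniform shortlist of $\lceil n^{3/2}\rceil$ candidates and serves the survey for $100n^8$ rounds. A row counts for a candidate if that candidate has its only click. The learner selects the shortlisted candidate $j$ with the smallest count, breaking ties by index.

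It then estimates one digit per phase, starting from $\hat s_0=1$. At depth $h$, it serves the $L$ keys $(j,h,\hat s_{h-1},\cdot)$ twice, in two independent uniform orders. Let $G_1,G_2$ be the sets of last digits whose signal arms pay in the two passes. Draw $U$ uniformly from $\{2,\dots,n^3+1\}$. If $|G_1|+|G_2|\le U$ and the sets intersect, put $\hat s_h=\min(G_1\cap G_2)$. Otherwise put $\hat s_h=1$. The final phase serves $(j,2n,\hat s_{2n-1},\hat s_{2n})$.

*Stability.* Fix any table and share the tape. The transcripts agree unless the decision of the affected phase changes.

Erasing a survey row changes the count of at most one candidate, which is determined by the table. That candidate is shortlisted with probability $\lceil n^{3/2}\rceil/K\le\rho$.

Erasing a row in the second pass changes $|G_2|$ by at most one. This changes the comparison with $U$ with probability at most $n^{-3}$. Otherwise the digit can change only if $|G_1|\le n^3+1$ and the digit tested in that row lies in $G_1$. The tested digit is uniform and independent of $G_1$. The total probability is at most $n^{-3}+(n^3+1)/L\le\rho$. The first pass is symmetric, and feedback from the final phase is unused.

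*Regret.* The shortlist misses all candidates with $\theta_j\le n/8$ with probability at most $e^{-\sqrt n/8}$. Such a candidate has a binomial count with mean at most $12.5\log n$. A candidate that is not quiet has mean count at least $49\log n$. By Chernoff's bound, each falls on the wrong side of $25\log n$ with probability at most $n^{-4}$.

A union bound over the shortlist shows that the selected candidate is quiet with probability at least $1-1/n$. All its digits are then found correctly. Regret is at most $2(100n^8+4nL+T/n)=O(n^8)$. □

### B.2 The prior and two access limits

Fix a calendar $\rho$-stable replayable learner. Draw all digits independently and uniformly. Independently for each $j$, draw $\theta_j$ uniformly from $[0,n/2]$ with probability $1/n$, and uniformly from $(n/2,3n]$ otherwise. The instance belongs to $\mathcal C$ with probability $1-o(1)$.

Generate the clicks of candidate $j$ by drawing $c_j\sim\mathrm{Poi}(\theta_j)$ and placing $c_j$ points independently and uniformly in $[T]$. Its arm pays one in each row that receives a point. Poisson splitting gives exactly the required Bernoulli rewards.

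Let $\pi(c)=\Pr(c_j=c)$. The prior density of $\theta_j$ equals $2/n^2$ on $[0,n/2]$ and is at least $1/(3n)$ on $(n/2,3n]$. The identity

$$\int_0^b\Pr(\mathrm{Poi}(\theta)=c)\,d\theta=\Pr(\mathrm{Poi}(b)>c)$$

and Poisson tail bounds give

$$\pi(c)\ge n^{-2}\quad(0\le c<2n),\qquad\pi(c)\ge\frac1{4n}\quad(n\le c<2n), \tag{B.1}$$

$$\Pr(j\text{ quiet},\,c_j=c)\le2n^{-2},\qquad\Pr(j\text{ quiet},\,c_j\ge n)\le e^{-n/6}. \tag{B.2}$$

Now set every prize arm to zero. The run is unchanged up to and including the first time it serves the last correct key of a quiet candidate. Call serving such a key *success*. Its probability is the same with or without prizes.

We work with the prize-free table from here on. Stability and replay still apply, because they hold for every table. Given $c_j$, this table is independent of $\theta_j$. Write $Z$ for the factual transcript. Let $E_{j,h}$ be the set of transcripts that contain the correct keys of lock $j$ at all depths $1,\dots,h$.

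**Lemma B.2 (Replay gains at most one digit).** *Fix the points, a row $t$, and a candidate $j$. Let $Z'$ be the replayed transcript. Outside an event of probability $\varepsilon=4nT/L^2$, the following holds for every $h$: if $Z$ or $Z'$ contains the correct key of lock $j$ at depth $h$, then $Z\in E_{j,h-1}$.*

*Proof.* Fix $1\le i<2n$. Form a censored table by zeroing the signal arms of lock $j$ at depths at least $i$. Run the learner and its replay on this table with the same randomness. The two resulting transcripts are independent of $s_{j,i},\dots,s_{j,2n}$. A key deeper than $i$ must match two of these digits to be correct. The probability that either transcript contains a correct key of lock $j$ deeper than $i$ is therefore at most $2T/L^2$.

Exclude this event, and suppose $Z$ lacks the correct key at depth $i$. The true and censored runs can first receive different feedback only when both serve a correct key of lock $j$ at depth at least $i$. Depth $i$ is absent from the true run. Greater depths are absent from the censored run. Hence their logs agree, and so do their replays. Neither $Z$ nor $Z'$ contains a correct key of lock $j$ deeper than $i$. Take a union bound over $i$. □

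This argument compares entire factual histories. It remains valid if replay receives the erased rewards of the served slate.

**Lemma B.3 (Few locks are opened halfway).** *Let $H(z)=\sum_j\mathbf 1\{z\in E_{j,n}\}$ and $B=\lceil6n/\log n\rceil$. Then $\Pr(H(Z)>B)\le2^{-n}$.*

*Proof.* Fix the points and the tape, and put $k=nB$. If $H(Z)>B$, the run serves at least $k$ distinct correct keys.

Specify the first $k$ rounds in which a new correct key is served. This determines all feedback through the last of those rounds, and hence the $k$ keys themselves. Distinct correct keys have distinct pairs $(j,h)$, and each prescribes the digit $s_{j,h}$. The specified outcome has probability at most $L^{-k}$. Therefore

$$\Pr(H(Z)>B)\le\binom TkL^{-k}\le\Big(\frac{eT}{kL}\Big)^k\le2^{-n}.\qquad\square$$

### B.3 Trading depth for clicks

Define

$$F_h(c)=\sum_{j=1}^K\Pr(Z\in E_{j,h}\mid c_j=c),\qquad W_i=\frac1{n^2}\sum_{c=i}^{i+n-1}F_{2n-i}(c)\quad(0\le i\le n).$$

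Thus $W_0$ measures completed locks of candidates with few clicks. The quantity $W_n$ measures half-opened locks of candidates with an ordinary number of clicks.

**Lemma B.4 (One step).** *For $0\le i<n$,*

$$W_i\le W_{i+1}+\rho B+K2^{-n}+K\varepsilon/n.$$

*Proof.* Put $h=2n-i$. Let $\tau$ be an independent uniform row, and let $Z^-=A(X^{(-\tau)})$.

*Stability, applied once.* For a transcript $z$, define

$$Y(z)=\sum_{j=1}^K\frac{\mathbf 1\{i\le c_j<i+n\}}{n^2\pi(c_j)}\,\mathbf 1\{z\in E_{j,h}\}.$$

Then $\mathbb EY(Z)=W_i$. By (B.1) and $h\ge n$, we have $0\le Y\le H\le K$. Conditional on the points, the digits, and $\tau$, the function $\min\{Y,B\}$ is a fixed test with range $[0,B]$. Stability and Lemma B.3 give

$$W_i\le\mathbb E\min\{Y(Z),B\}+K2^{-n}\le\mathbb EY(Z^-)+\rho B+K2^{-n}. \tag{B.3}$$

*Exactness, applied to each candidate.* Fix $j$ and condition on $c_j=c$. Obtain $X'$ by adding one point for candidate $j$ at row $\tau$. Then $X'$ has the law of the table given $c_j=c+1$.

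Erasing row $\tau$ from $X'$ gives $X^{(-\tau)}$. By (2), conditional on the points, the digits, and $\tau$, replay from the log of $X'$ has the law of $Z^-$. Lemma B.2, applied to $X'$, yields

$$\Pr(Z^-\in E_{j,h}\mid c_j=c)\le\Pr(Z\in E_{j,h-1}\mid c_j=c+1)+\varepsilon.$$

Sum over $j$ and over $i\le c<i+n$, and divide by $n^2$. This gives $\mathbb EY(Z^-)\le W_{i+1}+K\varepsilon/n$. Combine it with (B.3). □

### B.4 Proof of Theorem 1(b)

Outside an event of probability $K\varepsilon$, success implies $Z\in E_{j,2n}$ for some quiet $j$, by Lemma B.2. Given $c_j$, the event $\{Z\in E_{j,2n}\}$ is independent of $\theta_j$. Hence (B.2) gives

$$\Pr(\text{success})\le2W_0+Ke^{-n/6}+K\varepsilon.$$

At the other end of the chain, (B.1) and Lemma B.3 give

$$W_n\le\frac4n\sum_c\pi(c)F_n(c)=\frac4n\,\mathbb EH(Z)\le\frac4n(B+K2^{-n}).$$

Summing Lemma B.4 yields

$$W_0\le W_n+n\rho B+nK2^{-n}+K\varepsilon.$$

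Each of $B/n$, $n\rho B$, and $K\varepsilon=4T/n^9$ is $O(1/\log n)$. Success therefore has probability $O(1/\log n)$.

With probability $1-o(1)$, the instance lies in $\mathcal C$ and the learner never serves an optimal slate. Every round then costs at least one. Some instance in $\mathcal C$ has expected regret at least $T/2$. Lemma B.1 supplies the other half of the claim. □

## C SINGLE-ARM ACTIONS

*Proof of Theorem 2.* Run two independent copies of $A$ on blocks of four rows. Each copy serves its current action on two fixed rows of the block. It uses a private uniform choice of the two, called the primary, and rounds that reward to a bit with a saved coin.

Erasing a nonprimary row changes nothing. Suppose the erased row is a copy's primary in its round $u$. Condition on the primary choices, the rounding coins, and the other copy's tape.

*The erased execution.* For an action prefix $z$ of the affected copy, let $q_b(z)$ be its probability when every reward in round $u$ equals $b\in\{0,1\}$. This depends only on $b$ and the other bits observed along $z$. Put

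$$M(z)=\min\{q_0(z),q_1(z)\},\qquad\kappa(z)=M(z)-\sum_aM(za)\ge0.$$

For a complete sequence the sum is empty.

After meeting the marker, the copy extends its prefix $z$ by arm $a$ with probability $M(za)/M(z)$. With the remaining probability it stops and serves the other copy's current action from then on. This rule is causal. Since $q_0=q_1$ on prefixes of length $u$, the copy reaches each longer prefix $z$ with probability $M(z)$. It stops at $z$ with probability $\kappa(z)$.

*Stability.* The factual probability of a complete sequence $z$ is $q_b(z)$, where $b$ is the true bit of the arm served in round $u$. This is at least $M(z)$. Conditional on the label $v$, the two transcript laws therefore share mass at least

$$1-d_{\rm TV}\big(q_0(\cdot\mid v),q_1(\cdot\mid v)\big)\ge1-2\rho,$$

by Lemma A.1(i). The erased row is primary with probability $1/2$, independently of its label. Lemma A.1(ii) gives stability $\rho$.

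*Replay with the bit known.* Start at the complete factual sequence. At a prefix $z$, stop with probability

$$\frac{\kappa(z)}{\kappa(z)+q_b(z)-M(z)},$$

and otherwise remove its last action. The bit $b$ is constant among extensions of a given prefix of length $u$.

We claim that the mass passed from $z$ to its parent is $q_b(z)-M(z)$. A complete sequence receives mass $q_b(z)$, which equals the denominator above. By backward induction, a shorter prefix receives

$$\sum_a\big(q_b(za)-M(za)\big)=\kappa(z)+q_b(z)-M(z).$$

In both cases it keeps $\kappa(z)$ and passes on the rest. Nothing is passed below length $u$, where $q_b=M$. The output has the erased law, and every quantity used is determined by the bits along the factual sequence.

*Replay without the bit.* Using the saved tape, test which values of $b$ reproduce the factual sequence $z$. If both do, output $z$. Let $C(z)$ be the probability that a tape produces $z$ under both values. It is determined by the retained bits and is at most $M(z)$.

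If only one value reproduces $z$, it is the true bit. Stop at $z$ with probability $(M(z)-C(z))/(q_b(z)-C(z))$. Otherwise move to its parent and continue the backward walk. The mass kept at $z$ is again $M(z)$, and the mass passed on is again $q_b(z)-M(z)$. The output law is unchanged. The other copy is factual, so the whole transcript satisfies (2).

*Regret.* The replay couples the affected copy's erased actions to a prefix of a factual run of $A$ on $\nu^\circ$. That prefix, the other copy, and the imitation each cost at most $2R_T(A,\nu^\circ)$. □

This replay sometimes infers the erased bit from later actions, although its output law never depends on that bit. We make no efficiency claim for computing $q_b$ and $C$.

## D PRODUCTS WITH ARBITRARY GAPS

*Proof of Corollary 1.* The base learner is noisy phased elimination, in the style of Sajed and Sheffet (2019). Phase $p=0,1,\dots$ has length $L2^p$. At each position, cycle through the surviving candidates. For each one, sum its first $2^p$ block-average rewards, counting a missing reward as zero. Add independent $\mathcal N(0,d/\rho^2)$ noise and divide by $2^p$. With $\iota=\log(2mT)$, put

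$$\varepsilon_p=\sqrt{\iota/2^p}+\frac{2\sqrt{d\iota}}{\rho2^p}.$$

Eliminate every candidate whose estimate trails its position's leader by more than $2\varepsilon_p$.

Given the earlier phases, the slate at an erased row is fixed. Erasure shifts the mean of the Gaussian vector by at most $\sqrt d$ in Euclidean norm. Its law moves by at most $\rho/\sqrt{2\pi}$ in total variation. Later actions are obtained from this vector by a common kernel, so the learner is $\rho$-stable for every labeling.

Hoeffding's inequality and the Gaussian tail bound make every estimate $\varepsilon_p$-accurate outside an event of probability $1/(mT)$. When they are all accurate, best candidates survive, and all survivors of phase $p$ have gap at most $4\varepsilon_p$. Phase $0$ costs at most $m$. Phase $p+1$ costs at most

$$8m\big(\sqrt{2^p\iota}+2\sqrt{d\iota}/\rho\big),$$

and costs nothing once $4\varepsilon_p<\Delta$.

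The second terms sum to $\widetilde O(m\sqrt d/\rho)$. Since $L2^p\le T$, the first terms sum to $O(\sqrt{KmT\iota})$. For the gap bound, the first terms with $\sqrt{\iota/2^p}\ge\Delta/8$ sum to $O(m\iota/\Delta)$. In every other phase of positive cost, the second term dominates the first.

The learner has $O(\log T)$ phases, and Algorithm 1 does not depend on the labeling. Theorem 1(a) completes the proof. □
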